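# Optimal Sampling-Based Motion Planning under Differential Constraints: Connection Thresholds for Nonlinear Drift Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmerling, Janson and Pavone proved that the Differential Fast Marching Tree algorithm (DFMT\*) is asymptotically optimal for controllable linear affine systems, using $N$ random samples and a cost threshold of order $(\log N/N)^{1/\tilde D}$. We treat all smooth control-affine systems of dimension at least two that satisfy the Lie algebra rank condition. As in their work, the cost is time plus control energy, controls are unconstrained, local steering is exact, and the optimum can be approached with positive clearance. We identify an integer $q^*$ such that DFMT\* is asymptotically optimal whenever its threshold satisfies $r_N\to0$ and $Nr_N^{q^*}\to\infty$, with failure probability exponentially small in $Nr_N^{q^*}$. When $q^*$ equals the homogeneous dimension at the initial state, the growth condition is necessary and the exponential order is sharp. For linear systems $q^*\le\tilde D$, and $q^*=\tilde D-\nu+1$ for a generic initial state if the largest controllability index $\nu$ is repeated. We also show that, under a slowly vanishing threshold, it suffices to keep $k_N$ neighbors per sample for any $k_N\to\infty$.

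## I. Introduction

A planner for a vehicle with momentum must return a trajectory that avoids obstacles, obeys the dynamics, and has nearly minimal cost. Batch sampling-based planners draw $N$ random states, join two of them when the cost of steering from one to the other is below a threshold $r_N$, and search the resulting graph. The threshold determines the size of this graph. It is therefore important to know how small it may be if the planner is to remain *asymptotically optimal*, meaning that its cost converges in probability to the optimum.

For geometric planning in $\mathbb R^n$, a radius of order $(\log N/N)^{1/n}$, or order $\log N$ nearest neighbors, suffices for PRM\* [2] and FMT\* [3]. Solovey and Kleinbort [4] used percolation to obtain a constant-factor guarantee at radius $\Theta(N^{-1/n})$, with a larger radius at the start and goal. They left differential constraints as an open problem. For driftless systems, the ball-box theorem gives sufficient radii that retain the logarithm [5], [6].

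For systems with drift, Webb and van den Berg [7] extended RRT\* to linear dynamics. The closest work to ours is that of Schmerling, Janson and Pavone [1]. For a linear affine system with controllability indices $\nu_i$, put $D=\sum\nu_i^2$ and $\tilde D=(n+D)/2$. They show that DFMT\* with $r_N=C_\Sigma((1+\eta)\log N/N)^{1/\tilde D}$, for an explicit $C_\Sigma$ and any $\eta\ge0$, exceeds $1+\varepsilon$ times the optimum with probability $O(N^{-\eta/\tilde D}\log^{-1/\tilde D}N)$. They ask for a theory of nonlinear drift systems and for a self-regulating threshold. Janson, Ichter and Pavone [8] removed the logarithm by passing to deterministic samples. Duong et al. [9] carried the Gramian argument of [1] to differentially flat systems, through their linear flat dynamics. Planners that propagate random controls [10], [11] cover nonlinear systems, but they do not connect sampled states and do not address the threshold question.

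*Statement of Contributions:* We work with control-affine systems in dimension $n\ge2$, under the assumptions of Section II. Neither local controllability nor a controllable linearization is required. The relevant exponent is the homogeneous dimension $Q(x)$ of the family formed by the control fields *together with the drift*.

First, if $r_N\to0$ and $Nr_N^q\to\infty$, then DFMT\* does nearly as well as any positive-clearance trajectory in $\{Q\le q\}$, except with probability $O(e^{-\kappa Nr_N^q})$ (Theorem VI.1). There is no logarithm and no special radius at the start.

Second, we prove converses (Theorem VI.2). The failure probability is at least $\exp(-CNr_N^{Q(x_{\rm init})})$. Moreover, if $Nr_N^{q+1}\log^qN\to0$, the set $\{Q>q\}$ acts as an obstacle.

Third, with $r_N=1/\log N$, any number $k_N\to\infty$ of nearest neighbors gives asymptotic optimality (Corollary VI.3). This rule uses no constant or exponent of the system.

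The results improve [1] in its own setting whenever $n\ge2$ (Corollary VI.4). For example, for a planar double integrator that starts in motion, the exact condition on a vanishing threshold is $r_NN^{1/5}\to\infty$, whereas [1] uses $(\log N/N)^{1/6}$.

Several tools are borrowed. We use the scaling maps of Nagel, Stein and Wainger [12] and Krener's accessibility argument [15]. Comparisons of drift systems with sub-Riemannian ones appear in Jean and Prandi [16]. The hierarchy of defects in Section IV adapts the sparse-set method of Gács [17] and of Durand, Romashchenko and Shen [18]. The passage from tracing to optimality follows [1], [3], [6]. The new step is a way to steer around gaps in the sample set, at every scale, without having to return to a reference trajectory.

*Organization:* Section II states the problem. Section III studies small-cost reachable sets. Section IV proves probabilistic exhaustivity. Section V describes the algorithm, and Section VI proves the main results. Section VII gives examples and Section VIII concludes.

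## II. Problem Formulation

Consider the system $\Sigma$ with dynamics and cost

$$\dot x=F(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad c[\pi]=\int_0^T\big(1+u^\top Ru\big)\,dt .$$

A *trajectory* $\pi=(x,u,T)$ is a solution with $u\in L^2([0,T];\mathbb R^m)$. Let $\mathcal D_j(x)$ be the span at $x$ of the Lie brackets of $f_0,\dots,f_m$ of length at most $j$. The fields themselves have length one, and $\mathcal D_0=\{0\}$.

*Assumptions on system:* We assume that $n\ge2$, that the $f_i$ are $C^\infty$ fields on $\mathbb R^n$, that $R$ is symmetric positive definite, and that for every $x$ some $\mathcal D_j(x)$ equals $\mathbb R^n$. The *homogeneous dimension* is

$$Q(x)=\sum_{j\ge0}\big(n-\dim\mathcal D_j(x)\big).$$

Equivalently, it is the least total length of $n$ brackets that form a basis at $x$. Each set $\{Q\le q\}$ is open, and $Q$ is bounded on bounded sets.

*Assumptions on problem parameters:* The free space $\mathcal M_{\rm free}$ is a bounded Borel set with $x_{\rm init}$ in its interior. The goal $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$ is open, and its closure does not contain $x_{\rm init}$. Write $Q_0=Q(x_{\rm init})$. Both sets of assumptions are in force throughout.

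A trajectory is *feasible* if it starts at $x_{\rm init}$, stays in $\mathcal M_{\rm free}$, and ends in $\mathcal M_{\rm goal}$. It has *strong clearance* if it stays in the interior of $\mathcal M_{\rm free}$. With $\inf\emptyset=\infty$, define three infima of $c[\pi]$:

- $J^*$, over all feasible trajectories;
- $J_q$, over feasible trajectories contained in $\{Q\le q\}$;
- $J_q^\circ$, over feasible trajectories contained in $\{Q\le q\}$ that have strong clearance.

Thus $0<J^*\le J_q\le J_q^\circ$, and $J_q=J_q^\circ$ if $\mathcal M_{\rm free}$ is open.

The problem is *robust* if $J^*$ is finite and is a limit of costs of feasible trajectories with strong clearance. This is what the weak clearance hypothesis of [1] supplies, with the exterior of the configuration space counted as an obstacle. For a robust problem set

$$q^*=\min\{q: J_q^\circ=J^*\}\ \ge Q_0 .$$

We write $\mu$ for Lebesgue measure and $\mathbb B_t$ for the open Euclidean ball of radius $t$ about $0$. The *samples* are $N$ independent uniform points of $\mathcal M_{\rm free}$. Constants $C$ may change from line to line. They never depend on $N$, on the neighborhood parameters, or on the scale.

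## III. Optimal Control in the Absence of Obstacles

### A. Two Point Boundary Value Problem

Let $c^*[x,y]$ be the infimal cost of a trajectory from $x$ to $y$, ignoring obstacles. By concatenation, it satisfies the triangle inequality.

We compare it with a symmetric distance. Assign the length $\int\|a\|\,dt$ to a curve with velocity $\sum_{i=0}^ma_if_i$, and let $d(x,y)$ be the infimal length of such a curve from $x$ to $y$. By the Chow–Rashevskii theorem, $d$ is a metric inducing the usual topology. On compact sets, $\|x-y\|\le Cd(x,y)$. Write $\mathcal B(x,s)$ for the open $d$-ball. Distances refer to $d$ unless they are called Euclidean.

With $C_R=\max\{1,1/\lambda_{\min}(R)\}$ we have $\sqrt{1+\|u\|^2}\le C_R(1+u^\top Ru)$. Hence

$$\operatorname{length}(\pi)\le C_R\,c[\pi].\tag{1}$$

In particular, cheap trajectories from $\mathcal M_{\rm free}$ stay in a compact set. Weak compactness in $L^2$ and convexity of the cost then give a minimizer $\pi^*[x,y]$ whenever $x\in\mathcal M_{\rm free}$ and $c^*[x,y]$ is small. We fix a measurable choice of minimizers and assume that the planner can compute it.

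### B. Small-Cost Characterization of Reachable Sets

We use the following result of Nagel, Stein and Wainger [12]. For its formulation through scaling maps, see [13, Theorem 7.1] and [14, Theorem 5.10].

**Theorem III.1 (Scaling maps).** *Let $K\subset\mathbb R^n$ be compact. There are $s_*\in(0,1]$, an integer $p$ and a constant $C$ such that the following hold for $x\in K$ and $0<s\le s_*$.*

*(a) The volume $\mu(\mathcal B(x,s))$ is within a factor $C$ of $\sum_I|\det X_I(x)|\,s^{|I|}$. Here $X_I$ runs over $n$-tuples of brackets of $f_0,\dots,f_m$, each of length at most $p$, and $|I|$ is their total length.*

*(b) There is a diffeomorphism $\Phi=\Phi_{x,s}$ from $\mathbb B_1$ onto an open set, with $\Phi(0)=x$, such that the fields $Y_i=\Phi^*(sf_i)$ are bounded in every $C^l$ norm, uniformly in $x$ and $s$. At each point of $\mathbb B_1$, some $n$ brackets of the $Y_i$ of length at most $p$ have determinant at least $1/C$ in absolute value.*

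We call $\Phi$ the *chart*. Time $t$ for the fields $Y_i$ corresponds to time $st$ for $\Sigma$.

Part (a) gives, for $x\in K$ and with $P=np$,

$$\mu(\mathcal B(x,ts))\le Ct^P\mu(\mathcal B(x,s))\qquad(1\le t\le s_*/s),\tag{2}$$

$$\mu(\mathcal B(x,s))\le Cs^{Q(x)},\qquad \mu(\mathcal B(x,s))\ge s^q/C\quad\text{if } Q\le q\text{ on }K.\tag{3}$$

For the last bound, note that $\sum_{|I|\le q}|\det X_I|$ is continuous and positive on $K$.

Let $\Gamma\ge1$ be a uniform bound for $(\sum_i\|Y_i\|^2)^{1/2}$. A curve of length $\ell$ has Euclidean length at most $\Gamma\ell/s$ in the chart. Therefore

$$\mathcal B(\Phi(z),\zeta s/\Gamma)\subset\Phi(z+\mathbb B_\zeta)\qquad(\|z\|\le\tfrac12,\ 0<\zeta\le\tfrac14).\tag{4}$$

Write $U(v,\alpha)=\{u:\|u-v\|\le\alpha\}$. The next lemma shows that even nearly constant controls reach a ball of full relative size.

**Lemma III.2 (Reachable ball).** *Let $K\subset\mathbb R^n$ and $K_u\subset\mathbb R^m$ be compact, and let $\alpha>0$. There is $a\in(0,\frac14]$ with the following property. For all $x\in K$, $v\in K_u$ and $0<s\le s_*$, there is a ball $z+\mathbb B_a\subset\mathbb B_{1/4}$ such that every point of $\Phi_{x,s}(z+\mathbb B_a)$ is reached from $x$ in a time in $[as,\alpha s]$, by a control with $n$ constant pieces taking values in $U(v,\alpha)$.*

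*Proof.* Suppose that $a=1/j$ fails for $(x_j,v_j,s_j)$. By Theorem III.1(b) and the Arzelà–Ascoli theorem, we may assume that $v_j\to v$ and that the rescaled fields converge in $C^\infty_{\rm loc}(\mathbb B_1)$ to bracket-generating fields $Y_0,\dots,Y_m$. The family $\mathcal F=\{Y_0+\sum u_iY_i:u\in U(v,\alpha/2)\}$ has the same linear span, so it is also bracket generating.

Krener's argument [15] gives $X_1,\dots,X_n\in\mathcal F$ and a vector $t^*$ with arbitrarily small positive entries at which

$$E(t)=e^{t_nX_n}\circ\dots\circ e^{t_1X_1}(0)$$

has rank $n$. Indeed, a composition of $i<n$ flows that has rank $i$ locally parametrizes an $i$-dimensional manifold. Some member of $\mathcal F$ is somewhere not tangent to this manifold, and appending its flow raises the rank.

Take $t^*$ so small that $\sum t_i^*<\alpha$ and the corresponding path stays in $\mathbb B_{1/8}$. The maps $E_j$, formed from the same control values and the $j$th rescaled fields, converge to $E$ in $C^1$ near $t^*$. By the inverse function theorem, their images of a fixed small neighborhood of $t^*$ contain a fixed ball about $E(t^*)$ for all large $j$. On that neighborhood, $\sum t_i$ lies between a positive constant and $\alpha$. This is a contradiction. ∎

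By (1), (3), (4) and this lemma, the set $\{y:c^*[x,y]<r\}$ has volume $\Theta(r^{Q(x)})$ as $r\to0$, for each fixed $x$.

The next lemma is where $n\ge2$ is used.

**Lemma III.3 (Evasion).** *Let $K$ be compact, $\bar u\in\mathbb R^m$, $\omega\in(0,1]$ and $\bar T\ge1$. Every sufficiently small $\beta>0$ has the following property. Let $x\in K$, $0<\sigma\le\beta$ and $d(x,w)\ge\sigma$. Then there is a piecewise constant control $v^*:[0,\bar T\sigma]\to U(\bar u,\omega)$, with at most $n$ switches, such that every control $u:[0,t]\to U(\bar u,2\omega)$ satisfying*

$$t\le\bar T\sigma,\qquad\int_0^t\|u-v^*\|\le\beta\sigma$$

*takes $x$ to a state at distance at least $\beta\sigma$ from $w$.*

*Proof.* Let $\Lambda_0$ be the maximum of $\sqrt{1+\|u\|^2}$ on $U(\bar u,2\omega)$. Use the chart $\Phi_{x,s}$ with $s=4\Gamma\Lambda_0\bar T\sigma$. In this chart, a trajectory with controls in $U(\bar u,2\omega)$ and duration at most $\bar T\sigma$ has Euclidean length at most $\frac14$. If $w\notin\Phi(\mathbb B_{1/2})$, then by (4) every such trajectory from $x$ stays at distance at least $s/(4\Gamma)\ge\sigma$ from $w$, and we take $v^*=\bar u$.

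Otherwise write $w=\Phi(w')$ with $\|w'\|<\frac12$. Apply Lemma III.2 with $v=\bar u$ and the constant $\alpha=\min\{\omega,\sigma/(2\Lambda_0s)\}$ to obtain a reachable Euclidean ball of radius $a$. Let $\mathcal C$ be the backward orbit of $w'$ under the control $\bar u$, for duration $\bar T\sigma$. It has Euclidean length at most $\frac14$, so its Euclidean $\zeta$-neighborhood has volume $O(\zeta^{n-1})$. For a small constant $\zeta$, the reachable ball therefore contains a point $z$ at Euclidean distance at least $\zeta$ from $\mathcal C$.

Let $v^*$ steer $x$ to $\Phi(z)$, in a time $t_1\le\sigma/(2\Lambda_0)$, and equal $\bar u$ afterwards. For $t\le t_1$, any allowed trajectory is within $\sigma/2$ of $x$, hence at least $\sigma/2$ from $w$.

For $t\ge t_1$, work in the chart. There the fields are uniformly Lipschitz and the elapsed time is at most one. Let $z^*(t)$ and $z_u(t)$ be the states produced by $v^*$ and $u$. Gronwall's inequality backward in time gives $\zeta\le C\|z^*(t)-w'\|$. Forward in time it gives

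$$\|z_u(t)-z^*(t)\|\le\frac Cs\int_0^t\|u-v^*\|\le C\beta.$$

For small $\beta$ we get $\|z_u(t)-w'\|\ge\zeta/(2C)$. By (4), the distance to $w$ is at least $\zeta s/(2C\Gamma)\ge\beta\sigma$. ∎

## IV. Probabilistic Exhaustivity

Following [1], [6], we show that a given trajectory can be traced through the samples. Those papers place a sample in every member of a chain of sets, which forces a logarithm. We allow empty sets and steer around them.

Throughout this section, fix $\varepsilon,\delta>0$ and a trajectory $\pi=(x,u,T)$, $T>0$, whose closed Euclidean $3\delta$-neighborhood lies in $\mathcal M_{\rm free}$. Let $K$ be its closed Euclidean $2\delta$-neighborhood, and put $x_0=x(0)$. Constants may depend on these data.

**Lemma IV.1 (Decomposition into legs).** *There are $\omega\in(0,1]$, $h>0$, $\Lambda\ge1$ and finitely many legs $(\bar u_l,T_l,\mathcal O_l)$, with $T_l>0$ and $\mathcal O_l$ an open subset of the Euclidean $\delta$-neighborhood of $\pi$, such that:*

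*(a) $C_R(1+u^\top Ru)\le\Lambda$ on $U(\bar u_l,2\omega)$, and every trajectory $y$ in $\mathcal O_l$ with controls in that set satisfies*

$$|t-t'|/\Lambda\le d(y(t),y(t'))\le\Lambda|t-t'|.\tag{5}$$

*(b) Suppose a trajectory $y$ starts in $\mathcal B(x_0,h)$ and, for each $l$ in turn, uses controls in $U(\bar u_l,2\omega)$ for a time in $[T_l,T_l+h]$. Then it costs at most $(1+\varepsilon)c[\pi]$, ends within Euclidean distance $\delta$ of $x(T)$, and satisfies $\mathcal B(y(t),h)\subset\mathcal O_l$ during leg $l$.*

*Proof.* The state trajectory and the cost depend continuously on $u\in L^2$, so we may replace $u$ by a step function with arbitrarily small error. On each piece the velocity vanishes either identically or nowhere. Delete the pieces of the first kind.

Subdivide the others so that on piece $l$ some unit vector $e_l$ has positive inner product with the velocity. Then $e_l\cdot F$ is bounded below by a positive constant on $\mathcal O_l\times U(\bar u_l,2\omega)$, for a small neighborhood $\mathcal O_l$ of the piece and small $\omega$. Together with $\|y-y'\|\le Cd(y,y')$ and (1), this gives (a) for large $\Lambda$. Part (b) follows from continuous dependence, after shrinking $\omega$ and choosing $h$ small. ∎

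We measure scales by expected numbers of samples. Define the *mass* $\mathsf m(E)=N\mu(E)/\mu(\mathcal M_{\rm free})$ and, for $\lambda>0$,

$$\rho_\lambda(y)=\inf\{s:\mathsf m(\mathcal B(y,s))\ge\lambda\}.$$

The function $\rho_\lambda$ is $1$-Lipschitz for $d$, and $\mathsf m(\mathcal B(y,\rho_\lambda(y)))\le\lambda\le\mathsf m(\mathcal B(y,2\rho_\lambda(y)))$. For $t\ge1$ and small $t\lambda/N$, (2) and (3) give on $K$

$$\rho_\lambda\le Ct^{-1/P}\rho_{t\lambda},\qquad \rho_\lambda\le C(\lambda/N)^{1/q}\quad\text{if }Q\le q\text{ on }K.\tag{6}$$

A pair $(y,y')$ of distinct states is *$\lambda$-local* if $c^*[y,y']<\rho_\lambda(y)$ and at most $3\lambda$ samples $z$ satisfy $c^*[z,y']\le c^*[y,y']$. Waypoints $y_0,\dots,y_\ell$ *$(\varepsilon,\lambda,\delta)$-trace* $\pi$ if:

1. $\sum_ic^*[y_{i-1},y_i]\le(1+\varepsilon)c[\pi]$;
2. consecutive pairs are $\lambda$-local;
3. all waypoints are within Euclidean distance $\delta$ of $\pi$, and $\|y_\ell-x(T)\|\le\delta$.

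*Scales.* Take $\beta<1$ from Lemma III.3, valid for every leg with $\bar T=8\Lambda$. Set

$$M=\frac{12n}\beta,\qquad\alpha=\min\Big\{\omega,\frac\beta{32\Lambda}\Big\},\qquad\gamma=\frac1{100\Lambda^2M},\qquad\theta=\frac\alpha{2000\Lambda^2M}.$$

For a constant $L\ge2$, let $j^*$ be the largest integer $j$ with $L^{j^2}\le\sqrt{N/\lambda}$, and put

$$s_j=\gamma\,\rho_{\lambda L^{j^2}}\qquad(0\le j\le j^*).$$

By (6), all these scales tend to zero uniformly on $K$ as $\lambda/N\to0$. We always take $\lambda/N$ so small that the results of Section III apply, that $s_{j^*}\le h$ on $K$, and that all balls below lie in $\mathcal M_{\rm free}$. By (6) again, we may fix $L$ so large that, on $K$,

$$s_j\le\theta2^{-j}s_{j+1},\qquad |s_j(y)-s_j(y')|\le\gamma\,d(y,y').\tag{7}$$

In particular, $s_j(y')$ is within a factor two of $s_j(y)$ when $d(y,y')\le s_j(y)/(2\gamma)$.

*Cells.* Take $a$ from Lemma III.2, for this $\alpha$ and $K_u=\bigcup_lU(\bar u_l,\omega)$. Put $b=a/(10\Gamma)$. Choose a maximal set $\mathcal N\subset K$ for which the *cells* $\mathcal B(w,bs_0(w))$, $w\in\mathcal N$, are disjoint. By (2), each cell has mass at least $\kappa_1\lambda$, for a constant $\kappa_1\in(0,1]$. A cell centered within $ts_j(y)$ of $y\in K$, with $t\ge1$ fixed, lies in $\mathcal B(y,3ts_j(y))$. Comparing masses gives

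$$|\mathcal N|\le\frac N{\kappa_1\lambda}\le CL^{2(j^*+1)^2},\qquad\#\{w\in\mathcal N:d(y,w)\le ts_j(y)\}\le Ct^PL^{j^2}.\tag{8}$$

*Defects.* Call $w\in\mathcal N$ a *defect* if its cell contains no sample, or if $\mathcal B(w,s_0(w))$ contains more than $3\lambda$ samples. Let $Z_0$ be the set of defects, and for $j<j^*$ put

$$Z_{j+1}=\{w\in Z_j:\ 10s_j(w)<d(w,w')\le s_{j+1}(w)\text{ for some }w'\in Z_j\}.$$

A state $y$ is *$j$-safe* if $d(y,w)\ge Ms_i(w)$ for all $i<j$ and $w\in Z_i$.

**Lemma IV.2 (Sparsity of defects).**

*(a) If $i$ given points $w\in\mathcal N$ have disjoint balls $\mathcal B(w,s_0(w))$, then they are all defects with probability at most $(2e^{-\kappa_1\lambda})^i$.*

*(b) Fix $t\ge1$ and an integer $j_0\ge0$. For small $\lambda/N$, the following holds with probability at least $1-C_{t,j_0}\exp(-2^{j_0}\kappa_1\lambda)$. The set $Z_{j^*}$ is empty, and $d(y,w)\ge Ms_j(w)$ whenever $y\in\mathcal B(x_0,ts_0(x_0))$, $j_0\le j<j^*$ and $w\in Z_j$.*

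*Proof.* (a) Specify, in one of $2^i$ ways, $i_1$ points with empty cells and $i_2=i-i_1$ points with crowded balls. Let $E_1$ be the union of those cells and $E_2$ the union of those balls. Let $n_1,n_2$ count the samples in these disjoint sets. Since $\mathsf m(E_1)\ge\kappa_1\lambda i_1$ and $\mathsf m(E_2)\le\lambda i_2$, the probability of the specified event is at most

$$\mathbb E\big[\mathbf 1_{n_1=0}\,e^{n_2-3\lambda i_2}\big]=e^{-3\lambda i_2}\Big(1+\frac{(e-1)\mathsf m(E_2)-\mathsf m(E_1)}N\Big)^N\le e^{-\kappa_1\lambda i}.$$

(b) We claim that every $w\in Z_j$ has a *witness*: a set of $2^j$ defects whose balls, as in (a), are disjoint and lie in $\mathcal B(w,2s_j(w))$. For $j=0$ take $\{w\}$. For $w\in Z_{j+1}$, take the union of witnesses for $w$ and $w'$ at level $j$. By (7),

$$2s_j(w)+2s_j(w')\le4s_j(w)+2\gamma d(w,w')<d(w,w')\le s_{j+1}(w),$$

which gives both disjointness and containment.

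Let $n_j$ be the largest number of candidate witnesses that this recursion can produce for a given $w$. By (8), $n_0=1$ and $n_{j+1}\le CL^{(j+1)^2}n_j^2$. Since $\sum_j2^{-j}\log(CL^{j^2})<\infty$, we have $n_j\le C^{2^j}$. Part (a) now yields

$$\mathbb P(w\in Z_j)\le(Ce^{-\kappa_1\lambda})^{2^j}.$$

If $w$ violates the distance condition at level $j$, then (7) gives $d(x_0,w)\le2(t+M)s_j(x_0)$. By (8), the total probability of failure is at most

$$C_t\sum_{j\ge j_0}L^{2(j+1)^2}(Ce^{-\kappa_1\lambda})^{2^j}\le C_t\sum_{j\ge j_0}(C'e^{-\kappa_1\lambda})^{2^j}.$$

This proves the bound when $C'e^{-\kappa_1\lambda}\le\frac12$. Otherwise the bound is trivial for large $C_{t,j_0}$. ∎

The next lemma is deterministic. Fix a leg and drop its index. A state $y$ is *$j$-ready* if it is $j$-safe, $\mathcal B(y,s_j(y))\subset\mathcal O$, and $d(y,w)\ge s_j(w)$ for all $w\in Z_j$.

A *$j$-move from $y$ with target $v\in U(\bar u,\omega)$* is a trajectory from $y$, with controls in $U(\bar u,2\omega)$, that has two properties. First, it is a finite concatenation of segments, each ending at a sample and joining a $\lambda$-local pair, and its final state is $j$-safe. Second, its duration $\tau$ and control $u$ satisfy

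$$0<\tau\le\frac{s_j(y)}{10\Lambda},\qquad\int_0^\tau\|u-v\|\le(2-2^{-j})\,\alpha\tau.\tag{9}$$

**Lemma IV.3 (Existence of moves).** *For $0\le j\le j^*$, there is a $j$-move from every $j$-ready state, with every target.*

*Proof.* We use induction on $j$.

*Base case.* Let $y$ be $0$-ready. By Lemma III.2 and (4), every point of some ball $\mathcal B(z,10bs_0(y))$ is reached in a time $\tau\in(0,\alpha s_0(y)]$ with controls in $U(v,\alpha)$. All such points lie within $s_0(y)/32$ of $y$.

By maximality of $\mathcal N$, the ball $\mathcal B(z,bs_0(z))$ meets the cell of some $w$. By (7), $s_0(z)$ and $s_0(w)$ are within a factor two of $s_0(y)$. Hence this cell lies in the reachable ball, and $d(y,w)<s_0(w)$. Since $y$ is $0$-ready, $w$ is not a defect.

Steer to a sample $y'$ in the cell. Then (9) holds, $y'\ne y$ by (5), and

$$C_Rc^*[y,y']\le\Lambda\tau\le s_0(y)/32.$$

In particular $c^*[y,y']<\rho_\lambda(y)$. By (1), any $z'$ with $c^*[z',y']\le c^*[y,y']$ satisfies $d(z',w)\le3s_0(y)/32<s_0(w)$. There are at most $3\lambda$ such samples, so $(y,y')$ is $\lambda$-local.

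*Inductive step: location of the defects.* Let $y$ be $(j+1)$-ready and put $S=s_{j+1}(y)$. On $\mathcal B(y,S)$ we have $s_{j+1}\ge S/2$ and $s_j\le\bar s:=2\theta2^{-j}S$. The trajectories constructed below last at most $S/(10\Lambda)$, so they stay in $\mathcal E=\{y':d(y,y')\le S/10\}$.

Call $w\in Z_j$ *near* if $d(y,w)\le S/4$. If $w\in Z_j$ is not near and $y'\in\mathcal E$, then $d(y',w)\ge S/10$, and so

$$s_j(w)\le\bar s+\gamma d(y',w)\le(20\theta+\gamma)\,d(y',w)\le d(y',w)/M.$$

Thus only near points can prevent a $j$-safe state of $\mathcal E$ from being $j$-ready and $(j+1)$-safe. If there are none, a single $j$-move is a $(j+1)$-move.

Otherwise fix a near point $w_0$, and put $s=s_j(w_0)\le\bar s$ and $\sigma=Ms$. Since $y$ is $(j+1)$-ready, $d(y,w_0)\ge\sigma$ and $w_0\notin Z_{j+1}$. Every near point $w$ is within $S/2\le s_{j+1}(w_0)$ of $w_0$. By the definition of $Z_{j+1}$, it is therefore within $10s$ of $w_0$, and $s_j(w)\le2s$. So for a $j$-safe state $y'\in\mathcal E$,

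$$d(y',w_0)\ge12s\ \Rightarrow\ y'\text{ is }j\text{-ready},\qquad d(y',w_0)\ge3\sigma\ \Rightarrow\ y'\text{ is }(j+1)\text{-safe}.\tag{10}$$

Suppose $d(y,w_0)\ge4\sigma$. A $j$-move from $y$ has length at most $(s+\gamma d(y,w_0))/10\le d(y,w_0)/4$. By (10), it is again a $(j+1)$-move. It remains to treat $\sigma\le d(y,w_0)<4\sigma$, which we do in two phases.

*First phase.* Take $v^*$ from Lemma III.3 for $y$, $w_0$ and $\sigma$. Make successive $j$-moves, each with target equal to the value of $v^*$ at its starting time, until the elapsed time is at least $7\Lambda\sigma$.

We check that each move can be made. Up to time $8\Lambda\sigma$ the state is within $12\Lambda^2\sigma\le s/(2\gamma)$ of $w_0$. Hence $s_j\le2s$ there, each move lasts at most $s$, and the elapsed time stays below $8\Lambda\sigma$. At most $n$ moves straddle a switch of $v^*$. So at the end of each move, (9) gives

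$$\int\|u-v^*\|\le2\alpha\cdot8\Lambda\sigma+2ns\le\beta\sigma.$$

By Lemma III.3, the endpoint is at least $\beta\sigma\ge12s$ from $w_0$. It is $j$-ready by (10).

*Second phase.* By (5), from time $7\Lambda\sigma$ on the state is at least $7\sigma$ from $y$, hence at least $3\sigma$ from $w_0$. By (10), every endpoint from then on is $j$-ready and $(j+1)$-safe. Make $j$-moves with target $v$ until the total time $\tau$ is at least $S/(20\Lambda)$.

Both phases terminate, because by (5) no sample is visited twice. The first phase, and any single $j$-move, last at most $8\Lambda M\bar s\le S/(20\Lambda)$. Hence $\tau\le S/(10\Lambda)$, as required. In the first phase $\|u-v\|\le3$, so its contribution to $\int\|u-v\|$ is at most

$$24\Lambda M\bar s\le960\Lambda^2M\theta\,2^{-j}\tau\le2^{-j-1}\alpha\tau.$$

The second phase contributes at most $(2-2^{-j})\alpha\tau$. This proves (9) at level $j+1$. ∎

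**Theorem IV.4 (Probabilistic exhaustivity).** *Let $\lambda/N$ be sufficiently small.*

*(a) If $Z_{j^*}=\emptyset$ and $y_0\in\mathcal B(x_0,h)$ is $j^*$-safe, then there are samples $y_1,\dots,y_\ell$ such that $y_0,\dots,y_\ell$ $(\varepsilon,\lambda,\delta)$-trace $\pi$.*

*(b) With probability at least $1-Ce^{-\kappa_1\lambda}$, such waypoints exist with $y_0=x_0$.*

*Proof.* For each leg $l$ in turn, make $j^*$-moves with target $\bar u_l$ until the time spent in the leg is at least $T_l$. Each move lasts at most $h$, so the path built so far is always an initial part of a trajectory as in Lemma IV.1(b). Each endpoint is $j^*$-safe. It is also $j^*$-ready for the leg in which the next move is made, because $Z_{j^*}=\emptyset$ and $s_{j^*}\le h$. Thus Lemma IV.3 supplies the next move. Each leg terminates by (5), and Lemma IV.1(b) gives (a).

Part (b) follows from (a) and Lemma IV.2(b) with $t=1$ and $j_0=0$. ∎

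## V. DFMT\* Algorithm

Let $V$ consist of $x_{\rm init}$ and the samples. Fix a threshold $r>0$ and a cap $k\in\{1,2,\dots,\infty\}$. For $y\in V$, let $\mathtt{Near}^-(y)$ be the set of $z\in V\setminus\{y\}$ with $c^*[z,y]<r$, truncated to the $k$ cheapest if there are more than $k$. Ties are broken by a fixed rule. For $k=\infty$, Algorithm 1 is the algorithm of [1].

**Algorithm 1 (DFMT\*).**

1. Set $H=\{x_{\rm init}\}$, $W=V\setminus H$ and $\mathtt{Cost}(x_{\rm init})=0$.
2. If $H=\emptyset$, report failure. Otherwise select $z\in H$ of least $\mathtt{Cost}$. If $z\in\mathcal M_{\rm goal}$, return the tree path to $z$.
3. For each $y\in W$ with $z\in\mathtt{Near}^-(y)$, find $y'\in\mathtt{Near}^-(y)\cap H$ minimizing $\mathtt{Cost}(y')+c^*[y',y]$. If $\pi^*[y',y]$ lies in $\mathcal M_{\rm free}$, attach $y$ to $y'$ and set $\mathtt{Cost}(y)$ to this minimum.
4. Move the newly attached vertices from $W$ to $H$, remove $z$ from $H$, and go to step 2.

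Let $c_N$ be the returned cost, with $c_N=\infty$ on failure. The next lemma is the comparison argument of [3], adapted to directed and capped neighborhoods.

**Lemma V.1 (Cost comparison).** *Let $y_0=x_{\rm init},y_1,\dots,y_\ell\in V$, with $y_\ell\in\mathcal M_{\rm goal}$. Suppose that for each $i\ge1$ we have $y_{i-1}\in\mathtt{Near}^-(y_i)$, and that $\pi^*[z,y_i]$ lies in $\mathcal M_{\rm free}$ for all $z\in\mathtt{Near}^-(y_i)$. Then $c_N\le\sum_ic^*[y_{i-1},y_i]$.*

*Proof.* Deleting loops and taking shortcuts does not increase the sum. We may therefore assume that the $y_i$ are distinct and that $y_i\notin\mathtt{Near}^-(y_j)$ for $j\ge i+2$. Put $S_j=\sum_{i\le j}c^*[y_{i-1},y_i]$.

A waypoint in $W$ is attached whenever step 3 considers it. Hence at the start of each iteration:

$(\dagger)$ if $y_i\notin W$, and either $y_{i+1}\in W$ or $i=\ell$, then $y_i\in H$.

We show by induction on iterations that $\mathtt{Cost}(y_j)\le S_j$ for each attached waypoint. Suppose $y_j$ is attached while $z$ is selected. Let $i<j$ be the largest index with $y_i\notin W$. Then $y_i\in H$ by $(\dagger)$, and $\mathtt{Cost}(y_i)\le S_i$. If $i=j-1$, the minimization in step 3 gives the claim. Otherwise $z$ belongs to $\mathtt{Near}^-(y_j)$ and $y_i$ does not, so $c^*[z,y_j]\le c^*[y_i,y_j]\le S_j-S_i$. Therefore

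$$\mathtt{Cost}(y_j)\le\mathtt{Cost}(z)+c^*[z,y_j]\le\mathtt{Cost}(y_i)+S_j-S_i\le S_j.$$

By $(\dagger)$, the set $H$ always contains a waypoint, whose cost is at most $S_\ell$. So the algorithm cannot fail, and it returns a cost at most $S_\ell$. ∎

## VI. Asymptotic Optimality of DFMT\*

To state the failure exponent, call $\kappa_0>0$ an *escape rate* if there are a unit vector $e$ and $\zeta>0$ such that, for all $y$ near $x_{\rm init}$ and all small $s$,

$$\mu\{y':c^*[y,y']<s,\ e\cdot(y'-y)\ge\zeta s\}\ge\kappa_0\,\mu(\mathcal M_{\rm free})\,s^{Q_0}.\tag{11}$$

An escape rate always exists. The rank condition provides $v$ with $F(x_{\rm init},v)\ne0$, and we take $e$ in that direction. For small $\alpha$, the trajectories of Lemma III.2 cost less than $s$ and advance in direction $e$ by at least a constant times $s$. Their endpoints cover a ball of radius $as/\Gamma$, by (4). Now (3) applies, because $Q\le Q_0$ near $x_{\rm init}$.

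**Theorem VI.1 (DFMT\* convergence).** *Under the assumptions of Section II, let $q$ be an integer with $J_q^\circ<\infty$, and let $\varepsilon>0$.*

*(a) There are $\kappa,r_0,C>0$ such that, for all $N$, all $k$ and all $r\le r_0$,*

$$\mathbb P\big(c_N>(1+\varepsilon)J_q^\circ\big)\le C\exp\big(-\kappa\min\{Nr^q,k\}\big).$$

*(b) For $k=\infty$, one may take any $\kappa$ smaller than an escape rate, so that $\kappa$ is independent of $\varepsilon$. If also $q>Q_0$, one may take any $\kappa>0$. The constants $r_0$ and $C$ depend on the choice.*

*Proof.* (a) Choose a feasible $\pi$ in $\{Q\le q\}$ with strong clearance, and $\varepsilon'>0$, such that $(1+\varepsilon')c[\pi]<(1+\varepsilon)J_q^\circ$. Choose $\delta$ so that the closed Euclidean $3\delta$-neighborhood of $\pi$ lies in $\mathcal M_{\rm free}\cap\{Q\le q\}$, and the closed Euclidean $\delta$-ball about its endpoint lies in the goal.

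By (6), there is $\kappa_2>0$ such that $\lambda=\min\{\kappa_2Nr^q,k/4\}$ satisfies $\rho_\lambda\le r$ on $K$. The ratio $\lambda/N$ is small when $r$ is. By enlarging $C$, we may assume $\lambda\ge1$.

By Theorem IV.4, with probability at least $1-Ce^{-\kappa_1\lambda}$ there are waypoints from $x_{\rm init}$ that $(\varepsilon',\lambda,\delta)$-trace $\pi$. Since $3\lambda+1\le k$, locality gives $y_{i-1}\in\mathtt{Near}^-(y_i)$. By (1), every trajectory of cost less than $r$ ending at $y_i$ lies in $\mathcal B(y_i,C_Rr)$, which is contained in $\mathcal M_{\rm free}$ for small $r$. Lemma V.1 gives $c_N\le(1+\varepsilon')c[\pi]$.

(b) We no longer require $x_{\rm init}$ itself to be safe. We first walk from it to a safe vertex.

Let $\kappa_0$ be an escape rate. If $q=Q_0$, put $\kappa'=\kappa_0>\kappa$. If $q>Q_0$, take any $\kappa'>\kappa$. Set $r'=(\kappa'r^q/\kappa_0)^{1/Q_0}$, so that $r'\le r$ for small $r$. Keep $\lambda=\kappa_2Nr^q$, and fix $j_0$ with $2^{j_0}\kappa_1\kappa_2\ge\kappa$.

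By (3), $s_0(x_{\rm init})=\Theta(r')$, and $s_{j_0}\le C_1r'$ on a fixed neighborhood of $x_{\rm init}$. Put

$$t=2^{j_0}(10MC_1+C_R),\qquad\mathcal A=\mathcal B(x_{\rm init},tr').$$

For small $r$, each of the following three statements fails with probability $O(e^{-\kappa Nr^q})$.

1. *For every $y\in V\cap\mathcal A$, the set in (11) with $s=r'$ contains a sample.* Conditioning on $y$ bounds the failure probability by $(1+\mathsf m(\mathcal A))(1-\kappa'r^q)^{N-1}$, and $\mathsf m(\mathcal A)=O(Nr^q)$.
2. *The set $Z_{j^*}$ is empty, and every $j_0$-safe state of $\mathcal A$ is $j^*$-safe.* This follows from Lemma IV.2(b).
3. *There are no $2^{j_0}$ defects in $\mathcal B(x_{\rm init},2tr')$ with disjoint balls $\mathcal B(w,s_0(w))$.* By (8) this region contains $O(1)$ points of $\mathcal N$, so Lemma IV.2(a) applies.

Assume all three. By the first, we can start at $x_{\rm init}$ and hop between samples, paying less than $r'$ and advancing at least $\zeta r'$ in direction $e$ each time. This chain leaves $\mathcal A$ after $O(1)$ hops. Each hop has length at most $C_Rr'$, so the chain has $2^{j_0}$ vertices in $\mathcal A$ at mutual distances at least $10MC_1r'$.

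By (7), any of these vertices that is not $j_0$-safe lies within $2MC_1r'$ of a defect $w$, and $s_0(w)\le C_1r'$. By the third statement, one of the vertices is therefore $j_0$-safe. By the second, it is $j^*$-safe. Continue from it using Theorem IV.4(a). Lemma V.1 gives

$$c_N\le O(r')+(1+\varepsilon')c[\pi]\le(1+\varepsilon)J_q^\circ$$

for small $r$. ∎

**Theorem VI.2 (Converse bounds).** *Under the assumptions of Section II, the following hold for every choice of cap.*

*(a) For small $r$, $\ \mathbb P(c_N=\infty)\ge\exp(-CNr^{Q_0})$.*

*(b) If $q\ge1$ is an integer and $Nr_N^{q+1}\log^qN\to0$, then $\mathbb P(c_N<J_q)$ tends to zero faster than every power of $N$.*

*Proof.* (a) By (1), the algorithm fails if $\mathcal B(x_{\rm init},C_Rr)$ contains no sample. By (3), this has probability at least $(1-Cr^{Q_0})^N$.

(b) If $c_N<J_q$, the returned trajectory passes through a state $z\in\mathcal M_{\rm free}$ with $Q(z)\ge q+1$. Put $i=\lceil\log N\rceil$ and $\ell=C_R(i+2)r_N$, so that $\ell\to0$. By (1), the path has at least a constant times $1/r_N$ edges, which exceeds $i+2$ for large $N$. Hence $i+1$ distinct samples lie in $\mathcal B(z,\ell)$.

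Let $y$ be one of them. The ball $\mathcal B(y,2\ell)$ contains $i$ other samples. It lies in $\mathcal B(z,3\ell)$, so by (3) its volume is at most $C(ir_N)^{q+1}$. The probability that some sample has these two properties is at most

$$N\binom Ni\big(C'(ir_N)^{q+1}\big)^i\le N\big(eC'Nr_N^{q+1}i^q\big)^i.$$

The expression in the last parentheses tends to zero, and $i\ge\log N$. ∎

**Corollary VI.3 (Connection thresholds).** *Suppose that the problem is robust and that $r_N\to0$.*

*(a) With $k=\infty$, DFMT\* is asymptotically optimal if $Nr_N^{q^*}\to\infty$. If $q^*=Q_0$, in particular if $Q$ is constant, this condition is also necessary, and under it, for each $\varepsilon>0$,*

$$\mathbb P\big(c_N>(1+\varepsilon)J^*\big)=\exp\big(-\Theta(Nr_N^{Q_0})\big).$$

*(b) Suppose $\mathcal M_{\rm free}$ is open and $k=\infty$. Then DFMT\* is not asymptotically optimal if $Nr_N^{q^*}\log^{q^*-1}N\to0$. If $r_N=N^{-1/\chi}$ with $q<\chi<q+1$ for an integer $q\ge1$, then $c_N\to J_q$ in probability.*

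*(c) With $r_N=1/\log N$ and any caps $k_N\to\infty$, DFMT\* is asymptotically optimal.*

*Proof.* We always have $c_N\ge J^*$. Theorem VI.1 with $q=q^*$ gives (c) and the upper bounds in (a). Theorem VI.2(a) gives the rest of (a). In (b) we have $J_q=J_q^\circ$ for all $q$, hence $J_{q^*-1}>J^*$. Apply Theorem VI.2(b), together with Theorem VI.1 when $J_q<\infty$. ∎

We now return to the setting of [1]. Let $\dot x=Ax+Bu+\mathbf c$, with $(A,B)$ controllable, controllability indices $\nu_i$, and $\nu=\max\nu_i$. Put $\mathcal V_j=\operatorname{range}[B\ AB\ \cdots\ A^{j-1}B]$. The threshold used in [1] is given by

$$r_N^{\tilde D}=(1+\eta)\,\frac{6^{n+D/2}\,2^{n/2}\,\mu(\mathcal M_{\rm free})}{C_\mu\tilde D}\cdot\frac{\log N}N.\tag{12}$$

Here $C_\mu>0$ satisfies $\mu(\mathbb B_1)\sqrt{\det G(\tau)}\ge C_\mu\tau^{D/2}$ for small $\tau$, where $G(\tau)=\int_0^\tau e^{At}BR^{-1}B^\top e^{A^\top t}\,dt$.

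**Corollary VI.4 (Linear affine dynamics).** *Consider a robust problem for such a system, with $n\ge2$.*

*(a) $Q(x)=\tilde D-\#\{j\ge1:Ax+\mathbf c\notin\mathcal V_j\}$. Outside a proper affine subspace, this equals $\tilde D-\nu+1$.*

*(b) We have $q^*=Q_0$, except possibly when exactly one controllability index equals $\nu$ and $Ax_{\rm init}+\mathbf c\notin\mathcal V_{\nu-1}$. In that case $q^*\in\{Q_0,Q_0+1\}$.*

*(c) With $k=\infty$ and the threshold (12), $\ \mathbb P(c_N>(1+\varepsilon)J^*)=O(N^{-36(1+\eta)/\tilde D})$ for each $\varepsilon>0$. If $Q_0<\tilde D$, this probability decays faster than every power of $N$.*

*Proof.* (a) The nonzero brackets of length $j\ge2$ are the constant fields $\pm A^{j-1}b_i$, where the $b_i$ are the columns of $B$. So $\mathcal D_j(x)=\mathcal V_j+\mathbb R(Ax+\mathbf c)$ for $j\ge1$. Since $\dim\mathcal V_j=\sum_i\min\{j,\nu_i\}$,

$$\sum_{j\ge0}(n-\dim\mathcal V_j)=\sum_i\frac{\nu_i(\nu_i+1)}2=\tilde D.$$

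This proves the formula. Controllability gives $\operatorname{range}A+\mathcal V_1=\mathbb R^n$. Hence, for $j\ge1$, the set $\mathcal S_j=\{x:Ax+\mathbf c\in\mathcal V_j\}$ is an affine subspace of codimension $n-\dim\mathcal V_j$. The second claim follows.

(b) If $\nu=1$, then $Q$ is constant, so let $\nu\ge2$. Take a nearly optimal feasible trajectory with strong clearance and piecewise constant control. Choose $t_0\in(0,T)$ so that it lies in the open set $\{Q\le Q_0\}$ on $[0,t_0]$. By controllability, an $O(\|\xi\|)$ change of the control on $[0,t_0]$ replaces $x(t)$ by $x(t)+e^{A(t-t_0)}\xi$ for $t\ge t_0$.

After $t_0$, the new trajectory meets $\mathcal S_j$ only if $\xi=e^{-A(t-t_0)}(z-x(t))$ for some $(t,z)\in[t_0,T]\times\mathcal S_j$. This map is locally Lipschitz, so its image is a null set when $\mathcal S_j$ has codimension at least two. An arbitrarily small $\xi$ therefore avoids all such $\mathcal S_j$ after $t_0$. It preserves feasibility, clearance, near-optimality, and the bound $Q\le Q_0$ before $t_0$.

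Only $\mathcal S_{\nu-1}$ can have codimension one, and it does so exactly when one index equals $\nu$. Thus after $t_0$ we have $Q\le\tilde D-\nu+2$ in that case, and $Q=\tilde D-\nu+1$ otherwise. Finally, $Q_0\ge\tilde D-\nu+2$ if $x_{\rm init}\in\mathcal S_{\nu-1}$, and $Q_0=\tilde D-\nu+1$ if not. This proves (b).

(c) Apply Theorem VI.1(b) with $q=\tilde D$. If $Q_0<\tilde D$, then $\kappa$ is arbitrary, and we are done.

Let $Q_0=\tilde D$. Choose a unit vector $e$ with $B^\top e\ne0$ and $e\cdot(Ax_{\rm init}+\mathbf c)\ge0$. The states reached from $y$ in time $s/2$ with control energy less than $s/2$ form the ellipsoid

$$\bar y+\sqrt{s/2}\;G(s/2)^{1/2}\,\mathbb B_1,\qquad\bar y=y+\tfrac s2(Ay+\mathbf c)+O(s^2).$$

Its volume is at least $C_\mu(s/2)^{\tilde D}$, and its width in direction $e$ is $\Theta(s)$. For small $\zeta$ and $y$ near $x_{\rm init}$, at least two fifths of it lies in the set in (11). We may therefore take $\kappa=C_\mu2^{-\tilde D}/(3\mu(\mathcal M_{\rm free}))$. Since $D\ge n\ge2$,

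$$\kappa Nr_N^{\tilde D}=6^n3^{D/2-1}\,\frac{(1+\eta)\log N}{\tilde D}\ge\frac{36(1+\eta)\log N}{\tilde D}.\qquad∎$$

## VII. Examples

In these examples the problem is robust and $r_N\to0$. No cap is used unless stated.

*Planar double integrator.* Here $n=4$ and $\tilde D=6$. We have $Q=5$ at nonzero velocity and $Q=6$ at rest. From a moving start, DFMT\* is asymptotically optimal exactly when $Nr_N^5\to\infty$. At the threshold (12), a fixed interior state of nonzero velocity has $\Theta(N^{1/6}\log^{5/6}N)$ expected out-neighbors. The failure probability from a moving start is then $\exp(-\Theta(N^{1/6}\log^{5/6}N))$. From rest, the exact condition is $Nr_N^6\to\infty$.

*Constant-speed vehicle.* The system $\dot x=(\cos x_3,\sin x_3,u)$ is nonlinear and is not small-time locally controllable. We have $\dim\mathcal D_1=2$ and $\dim\mathcal D_2=3$ everywhere, so $Q\equiv4$. The exact condition is $Nr_N^4\to\infty$.

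*Double integrator on a line.* Here $Q=2$ at nonzero velocity and $Q=3$ at rest. Suppose the initial velocity is positive and all goal velocities are negative. Then $Q_0=2$, $J_2=\infty$ and $q^*=3$, so the exception in Corollary VI.4(b) does occur. With $r_N=N^{-2/5}$, a fixed interior moving state has $\Theta(N^{1/5})$ expected out-neighbors. Nevertheless, by Theorem VI.2(b), the algorithm fails with probability tending to one. The capped rule of Corollary VI.3(c) solves the same problem with any $k_N\to\infty$.

## VIII. Discussion and Conclusions

The connection threshold of DFMT\* is governed by the homogeneous dimension of the drift and control fields taken together. For linear systems this can be smaller than $\tilde D$. The Gramian describes the states reachable at one arrival time, and a free arrival time sweeps that ellipsoid along the drift. The logarithm is unnecessary because a path can go around gaps in the sample set. This needs $n\ge2$: for $\dot x=u$ on a line, the planner must jump gaps of order $\log N/N$.

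Several questions remain. The constants in Section III come from compactness, so we obtain no explicit dependence on $\varepsilon$. When $q^*>Q_0$ and the free space is open, the necessary and sufficient conditions differ by a power of $\log N$. Finally, the results assume exact local steering, which for most nonlinear systems must be approximated numerically. It would be useful to quantify the effect of that approximation.
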